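\documentclass[a4paper,twoside]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Pattern approximation by a fixed number of time delays in cubic reaction-diffusion equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reaction-diffusion equation with a cubic nonlinearity is controlled on a fixed interval $(0,T)$ by a linear feedback with $m$ constant time delays and $m$ constant weights. The weights are unconstrained, and delays slightly larger than $T/2$ are admitted. It is proved that $m=27$ delays suffice to approximate every target in $L^2(\Omega\times(T/2,T))$ to any accuracy, for two classes of initial histories. In one space dimension, this holds for every sufficiently regular history that satisfies the boundary condition and ends in a strictly monotone profile without zeros. On smooth domains of dimension at most three, it holds for a residual set of continuous histories. In both cases, the unregularized problem of optimizing the delays and weights has the value zero, and it has no solution for generic targets. A lower bound on the size of the weights is also derived. The proof uses Kronecker's theorem to set the coefficients of an arbitrarily large system of amplitude equations with a bounded number of delays.
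\end{abstract}

\section{Introduction}\label{S1}

In this paper, we ask which patterns can be produced by a feedback of Pyragas type \cite{Pyr} when the number of time delays is fixed. The state equation is the Schl\"ogl model
\begin{equation}\label{E1.1}
\partial_t y(x,t)-\Delta y(x,t)+R(y(x,t))=\sum_{i=1}^m\kappa_i\,y(x,t-s_i)\quad\text{in }\Omega\times(0,T),
\end{equation}
with Neumann boundary conditions and a given history $y_0$ for $t\le0$. Here $R$ is a cubic polynomial with positive leading coefficient. The vector $u=(s,\kappa)\in\R^{2m}$ is to be selected so that the solution $y_u$ resembles a target $y_Q$. Since a pattern needs time to form, the error is measured on the second half of the time interval:
\begin{equation}\label{E1.2}
\frac12\int_{T/2}^T\int_\Omega(y_u-y_Q)^2\,dxdt .
\end{equation}

The optimization of $u$ was introduced by Casas, Mateos and Tr\"oltzsch \cite{CMT}, who proved existence of solutions and derived optimality conditions. They keep $m$ fixed because it may be imposed by the device, for instance by the number of mirrors in a laser. The window in \eqref{E1.2} goes back to Nestler, Sch\"oll and Tr\"oltzsch \cite{NST} and is used at the end of \cite[Example 4.3]{CMT}. The computations of \cite{CMT} reproduce oscillating targets with a few delays, but a substantial error remains. They leave open how small this error can be made. The feedback is linear and depends neither on $x$ nor on $t$, and $2m$ numbers have to match a function of both variables. One would therefore expect a positive optimal value for most targets.

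Our main result shows that this expectation is wrong. Assume that the weights are unconstrained and that the delays may be chosen in $[0,b]$ for some $b>T/2$. Then, \emph{with $m=27$, the infimum of \eqref{E1.2} is zero for every square integrable target} in each of the following cases.
\begin{itemize}
\item $\Omega$ is an interval, the history is sufficiently regular and satisfies the boundary condition, and $y_0(\cdot,0)$ is strictly monotone and has no zero (Theorem \ref{T5.1}).
\item $\Omega\subset\R^d$ is a smooth bounded domain, $d\le3$, and $y_0$ belongs to a certain residual set of continuous histories (Theorem \ref{T5.2}).
\end{itemize}
The same feedback can also bring $y_u(T)$ uniformly close to any given continuous function. The number $27$ does not depend on the target, the accuracy, $T$, $R$ or $\Omega$. The cost of accuracy appears in the weights, which must become large (Theorem \ref{T5.4}).

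To our knowledge, no such approximation property was known for \eqref{E1.1}. In \cite{NST} and \cite{CMTm}, the sum in \eqref{E1.1} is replaced by an integral with an unknown kernel or measure, and this is optimized. Later work treats second-order conditions \cite{KT} and stabilization \cite{GMT}. Approximate controllability of parabolic equations with polynomial nonlinearity by finitely many forces is known from Nersesyan \cite{Ner} and Buffe, Duca and Parada \cite{BDP}, but there the controls are arbitrary functions of time. Stelzer and Yanchuk \cite{SY} emulate networks by a single delay equation, using weights that vary in time. In the approximation theorems of Kuehn and Kuntz \cite{KK} for neural delay equations, the vector field is free.

Our result is closer in spirit to the universal differential equations of Rubel \cite{Rub} and of Bournez and Pouly \cite{BP}, and to the networks of fixed size of Yarotsky \cite{Yar}. Those objects were constructed in order to be universal. Here, the equation, the history and the horizon are given.

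The proof has two parts. First, a few short delays make \eqref{E1.1} behave like a linear multistep method whose characteristic polynomial has only four terms, but arbitrarily many zeros on the unit circle with rationally independent arguments. Each zero carries a fast oscillation. A further delay acts on each oscillation as a phase factor, and by Kronecker's theorem these factors can be prescribed independently. Hence $27$ delays realize an arbitrarily large system of amplitude equations with free linear coefficients. Second, we select the coefficients so that the oscillations occur in short bursts. The bursts are small in $L^2$, but their cubes act on the mean state as prescribed impulses.

Several ingredients are borrowed. Approximating a derivative by a Pyragas term is classical, see \cite{KHKM}. The oscillations are the parasitic solutions of weakly stable multistep methods, see \cite[Ch.~XV]{HLW}. Storing many numbers in one by an irrational winding is the device used in \cite{Yar}. Generating new forces from large fast oscillations is the idea of Agrachev and Sarychev \cite{AS}.

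The plan of the paper is the following. Section \ref{S2} contains the optimization problem and the assumptions. In Section \ref{S3} we derive the amplitude equations, and in Section \ref{S4} we analyze them. The main theorems are proved in Section \ref{S5}. Section \ref{S6} discusses examples and the limits of the results.

\section{Setting of the optimization problem}\label{S2}

We fix $T>0$ and $b\in(T/2,T]$, and we write $Q=\Omega\times(0,T)$, $Q^-=\Omega\times(-b,0)$ and $Q_*=\Omega\times(T/2,T)$. The admissible set is $\U_m=[0,b]^m\times\R^m$. For $y_Q\in L^2(Q_*)$ and $\nu\ge0$, we consider
\[
\text{\rm(P)}\qquad\min_{u=(s,\kappa)\in\U_m}J(u)=\frac12\int_{Q_*}(y_u-y_Q)^2\,dxdt+\frac\nu2|\kappa|^2,
\]
where $y_u$ solves \eqref{E1.1} with $\partial_ny=0$ on the boundary $\Gamma$ of $\Omega$ and $y=y_0$ in $\bar Q^-$. For every $y_0\in C(\bar Q^-)$, there is a unique solution $y_u\in C(\bar Q)\cap L^2(0,T;H^1(\Omega))$, see \cite[Th.~2.2]{CMTm}.

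We set $X=H^1(\Omega)$ if $d=1$, and $X=\{v\in H^2(\Omega):\partial_nv=0\}$ if $d=2,3$. By $\Delta$ we denote the Neumann Laplacian in $X$, and by $X_1$ its domain. For $d=1$, we have $X_1=\{v\in H^3(\Omega):v'=0\text{ on }\Gamma\}$. Our assumptions are the following.
\begin{itemize}
\item[(A1)] $\Omega\subset\R^d$, $d\le3$, is a bounded domain with smooth boundary.
\item[(A2)] $R$ is a real cubic polynomial with positive leading coefficient.
\item[(A3)] $y_0\in C^2([-b,0];X_1)$.
\end{itemize}
They are in force throughout, except that Theorem \ref{T5.2} and its consequences do not require (A3). Multiplying $y$ by a constant does not change the feedback, so we take $R$ monic. We write
\[
R''(y)=6(y-y_*),\qquad C_R=\min R',\qquad\phi=y_0(\cdot,0).
\]

The norms of $X$ and $C(\bar\Omega)$ are denoted by $\|\cdot\|$ and $\|\cdot\|_\infty$, and both spaces are complexified when necessary. With the inner product defined by the appropriate power of $1-\Delta$, the operator $-\Delta$ is self-adjoint and nonnegative in $X$ and has an orthonormal basis of eigenfunctions. The space $X$ is a Banach algebra embedded in $C(\bar\Omega)$. The space $X_1$ is contained in $C^2(\bar\Omega)$ and dense in $C(\bar\Omega)$. For real $v\in X$ and $f\in C^2$, we have
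\[
\|f(v)\|\le C_v\|f\|_{C^2(v(\bar\Omega))},\qquad\|R(v)\|\le C(\|v\|_\infty)(1+\|v\|).
\]
By the second estimate and maximal regularity in Hilbert spaces, (A3) implies $y_u\in H^1(-b,T;X)\cap L^2(0,T;X_1)$. Auxiliary parabolic equations are understood in the mild sense.

Let $c>0$, $\lambda\in\R$ and $\gamma=\lambda+C_R$. If $y_1,y_2$ solve $c\,\partial_ty_i-\Delta y_i+R(y_i)+\lambda y_i=f_i$, then the maximum principle gives
\begin{equation}\label{E2.1}
\|(y_1-y_2)(t)\|_\infty\le e^{-\gamma t/c}\|(y_1-y_2)(0)\|_\infty+\frac1c\int_0^te^{-\gamma(t-t')/c}\|(f_1-f_2)(t')\|_\infty\,dt'.
\end{equation}

We will approximate in a norm stronger than that of $L^2(Q_*)$. For a bounded, piecewise continuous function $z:[T/2,T]\to C(\bar\Omega)$, let
\[
\|z\|_*^2=\int_{T/2}^T\|z(t)\|_\infty^2\,dt+\|z(T)\|_\infty^2,\qquad
D(z)=\inf_{u\in\U_{27}}\|y_u-z\|_* .
\]
We call $z$ \emph{approximable} if $D(z)=0$. Since $|D(z)-D(z')|\le\|z-z'\|_*$, limits of approximable functions are approximable. We can therefore take the limits below one after another, and no estimate has to be uniform in the parameters that were fixed earlier.

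\section{Reduction to amplitude equations}\label{S3}

We first show that two delays can remove the time derivative. Let $h>0$, $s_1,\dots,s_{25}\in h\mathbb N\cap(0,b]$, and $\kappa_0,\dots,\kappa_{25}\in\R$ with $\kappa_0+C_R>0$. Consider
\begin{equation}\label{E3.1}
\kappa_0z(t)-\Delta z(t)+R(z(t))=\sum_{j=1}^{25}\kappa_jz(t-s_j)\quad(0<t\le T),\qquad z=y_0\quad(t\le0).
\end{equation}
This is a recursion of monotone elliptic equations, and it has a unique solution with values in $X_1$. By the maximum principle, $z$ is bounded in $C(\bar\Omega)$ and continuous on each interval $(nh,(n+1)h]$.

\begin{lemma}\label{L3.1}
If $T\notin h\mathbb N$, then the solution of \eqref{E3.1} is approximable.
\end{lemma}

\begin{proof}
For $0<c<1$, let $y^c$ solve \eqref{E3.1} with $c\,\partial_ty^c$ added to the left-hand side. Denote the right-hand sides for $y^c$ and $z$ by $f^c$ and $f$. For fixed $t$, we regard $z(t)$ as a stationary solution with source $f(t)$. Then \eqref{E2.1} gives, with $\gamma=\kappa_0+C_R>0$,
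\[
\|y^c(t)-z(t)\|_\infty\le e^{-\gamma t/c}\|\phi-z(t)\|_\infty+\frac1c\int_0^te^{-\gamma(t-t')/c}\|f^c(t')-f(t)\|_\infty\,dt'.
\]
By induction over the intervals $(nh,(n+1)h]$, the functions $y^c$ are bounded independently of $c$ and tend to $z$ locally uniformly in $(0,T]\setminus h\mathbb N$ as $c\to0$. Hence $\|y^c-z\|_*\to0$.

Now fix $c$. Let $y$ be the state generated by the feedback
\[
\frac{1-c}{\delta}\big(y(t)-y(t-\delta)\big)-\kappa_0y(t)+\sum_{j=1}^{25}\kappa_jy(t-s_j),
\]
which has the $27$ delays $0,\delta,s_1,\dots,s_{25}$. Write $M_\delta v(t)=\delta^{-1}\int_{t-\delta}^tv$. The difference $e=y-y^c$ vanishes for $t\le0$ and satisfies
\begin{align*}
&\partial_te-(1-c)M_\delta\partial_te-\Delta e=g,\\
&g=R(y^c)-R(y)-\kappa_0e+\sum_j\kappa_je(\cdot-s_j)+(1-c)(M_\delta-I)\partial_ty^c .
\end{align*}
On functions that vanish for negative times, $M_\delta$ is a contraction in $L^2(0,t;X)$. Testing with $\partial_te$ therefore yields $c\|\partial_te\|_{L^2(0,t;X)}\le\|g\|_{L^2(0,t;X)}$. The last term of $g$ tends to zero in $L^2(0,T;X)$ as $\delta\to0$. Thus $\|e(t)\|^2\le C\int_0^t\|e\|^2+o(1)$ as long as $\|e\|\le1$. By Gronwall's inequality, $e\to0$ in $C([0,T];X)$.
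\end{proof}

Next, we construct the characteristic polynomial. Let $M=2N+1$ be an odd prime. For small real $\mu$, put
\begin{equation}\label{E3.2}
E(w)=\frac{1+\mu w^2-\mu w^{2M-2}-w^{2M}}{2M+2\mu(M-2)} .
\end{equation}
Then $E(0)>0$, $E(1)=0$ and $E'(1)=-1$. Let $\Z$ be the set of zeros of $E$, and put $c_\zeta=-\zeta E'(\zeta)$ for $\zeta\in\Z$. For $\gamma\ge0$, define $\rho_n(\gamma)$ by the expansion $(E(w)+\gamma)^{-1}=\sum_{n\ge0}\rho_n(\gamma)w^n$.

\begin{lemma}\label{L3.2}
For all small $\mu$ outside a countable set, the following assertions hold.
\begin{itemize}
\item[(i)] The zeros of $E$ are simple, and $\Z=\{\pm1\}\cup\{\pm\zeta_l,\pm\bar\zeta_l:1\le l\le N\}$. Here $\zeta_l=e^{i\omega_l}$, and the real numbers $\pi,\omega_1,\dots,\omega_N$ are linearly independent over $\mathbb Q$. Moreover, $c_1=1$, and $c_\zeta\to1$ as $\mu\to0$.
\item[(ii)] $|\rho_n(\gamma)|\le C$ for all $n\ge0$ and $\gamma\ge0$.
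\item[(iii)] For fixed $\xi\ge0$ and $h\to0$, we have, uniformly for $0\le nh\le T$,
\[
\rho_n(h\xi)=\sum_{\zeta\in\Z}c_\zeta^{-1}\zeta^{-n}e^{-nh\xi/c_\zeta}+o(1).
\]
\end{itemize}
\end{lemma}

\begin{proof}
The equation $E(e^{i\omega})=0$ is equivalent to $\sin M\omega+\mu\sin(M-2)\omega=0$. The implicit function theorem gives real analytic roots $\omega_l(\mu)$, $1\le l\le N$, with
\[
\omega_l(0)=\frac{\pi l}M,\qquad\omega_l'(0)=\frac1M\sin\frac{2\pi l}M .
\]
Since $E$ is real and even, this accounts for all $2M$ zeros. For $\mu=0$, all $c_\zeta$ are equal to $1$.

As $M$ is prime, the numbers $e^{2\pi il/M}$, $1\le l\le M-1$, are linearly independent over $\mathbb Q$. Hence so are $\omega_1'(0),\dots,\omega_N'(0)$. Every nontrivial integer combination of the $\omega_l(\mu)$ is thus a nonconstant analytic function, and it lies in $\pi\mathbb Z$ only for countably many $\mu$. This proves (i).

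With $z=w^2$, the numerator of \eqref{E3.2} equals
\[
(1+\mu z)\Big(1-z^{M-1}\frac{z+\mu}{1+\mu z}\Big).
\]
For $|z|\le1$, the first factor has positive real part and the second has nonnegative real part. The product is therefore never a negative real number, so $E+\gamma$ has no zero in $|w|\le1$ if $\gamma>0$. For $0\le\gamma\le\gamma_0$ with $\gamma_0$ small, the zeros of $E+\gamma$ are simple and satisfy
\[
w_\zeta=\zeta\big(1+\gamma/c_\zeta+O(\gamma^2)\big),\qquad|w_\zeta|\ge1 .
\]
Partial fractions give $\rho_n(\gamma)=-\sum_\zeta w_\zeta^{-n-1}/E'(w_\zeta)$. This implies (iii), and also (ii) for $\gamma\le\gamma_0$. For $\gamma\ge\gamma_0$, the function $|E+\gamma|$ has a uniform positive lower bound on the closed unit disc, and (ii) follows from Cauchy's estimate.
\end{proof}

From now on, $\mu$ is as in Lemma \ref{L3.2} and so small that $\Re c_\zeta>0$. A family $(K_\zeta)_{\zeta\in\Z}$ of complex numbers is called \emph{symmetric} if $K_{\bar\zeta}=\bar K_\zeta$. The next lemma is the reason why the number of delays does not grow with $N$.

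\begin{lemma}\label{L3.3}
For every symmetric family $(K_\zeta)$ and every $\varepsilon>0$, there is a real polynomial
\begin{equation}\label{E3.3}
K(w)=r_0+r_1w+r\,\big(w^{2n_1}-w^{2n_2}+w^{2n_3+1}-w^{2n_4+1}\big)
\end{equation}
such that $K(\pm1)=K_{\pm1}$ and $|K(\zeta)-K_\zeta|<\varepsilon$ for all $\zeta\in\Z$.
\end{lemma}

\begin{proof}
Define $r_0,r_1$ by $r_0\pm r_1=K_{\pm1}$. It remains to satisfy approximately, for $1\le l\le N$,
\[
r(\zeta_l^{2n_1}-\zeta_l^{2n_2})=\frac{K_{\zeta_l}+K_{-\zeta_l}}2-r_0,\qquad
r(\zeta_l^{2n_3}-\zeta_l^{2n_4})=\frac{K_{\zeta_l}-K_{-\zeta_l}}{2\zeta_l}-r_1 .
\]
If $r$ is large, each right-hand side is a difference of two numbers of modulus $r$. By Kronecker's theorem and Lemma \ref{L3.2}(i), the points $(\zeta_1^{2n},\dots,\zeta_N^{2n})$, $n\ge1$, are dense in the $N$-torus. This provides $n_1,\dots,n_4$.
\end{proof}

We now introduce the shift $W$, the oscillations $\chi_\omega$ for $|\omega|=1$, and a discrete integral:
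\begin{gather*}
(Wz)(t)=z(t-h),\qquad\chi_\omega(t)=\omega^{-n}\ \text{ for }nh<t\le(n+1)h,\\
[f]_t=h\sum_{0\le jh<t}\|f(t-jh)\|.
\end{gather*}
Notice that $W\chi_\omega=\omega\chi_\omega$ and $\chi_\omega\chi_{\omega'}=\chi_{\omega\omega'}$. In the rest of this section, $o(1)$ refers to $h\to0$ and to the norm of $X$, and it is uniform in $t$.

\begin{lemma}\label{L3.4}
Let $0<T'\le T$, $z_0\in X_1$ and $g\in X$. For $|\omega|=1$, let $f_\omega:[0,T']\to X$ be piecewise continuous, with $f_\omega=0$ for all but finitely many $\omega$. For $\zeta\in\Z$, let $Z_\zeta$ solve
\[
c_\zeta\partial_tZ_\zeta-\Delta Z_\zeta=f_\zeta,\qquad Z_1(0)=z_0+g,\qquad Z_\zeta(0)=g/c_\zeta\quad(\zeta\ne1).
\]
Suppose that $z_h=z_0+o(1)$ on $[-2Mh,0]$ and
\[
h^{-1}E(W)z_h-\Delta z_h=F_h+h^{-1}(g+o(1))\one_{(0,h]}\quad\text{on }(0,T'].
\]
Then, for $0<t\le T'$,
\[
\Big\|z_h(t)-\sum_{\zeta\in\Z}\chi_\zeta(t)Z_\zeta(t)\Big\|\le C\Big[F_h-\sum_\omega\chi_\omega f_\omega\Big]_t+o(1).
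\]
\end{lemma}

\begin{proof}
Since $E(1)=0$, the function $(z_h-z_0)\one_{t>0}$ satisfies the same equation with the additional source $\Delta z_0+r_h$. Here $r_h=o(1/h)$ on $(0,2Mh]$ and $r_h=0$ afterwards, so that $[r_h]_t\to0$. For $nh<t\le(n+1)h$, we obtain
\[
z_h(t)-z_0=\rho_n(-h\Delta)(g+o(1))+h\sum_{j=0}^n\rho_j(-h\Delta)(F_h+\Delta z_0+r_h)(t-jh).
\]
The operators $\rho_j(-h\Delta)$ are uniformly bounded by Lemma \ref{L3.2}(ii). Up to the error allowed in the statement, we may therefore replace $F_h+r_h$ by $\sum\chi_\omega f_\omega$.

The function $Z_1-z_0$ has the source $f_1+\Delta z_0$, so we may take $z_0=0$. The data have relatively compact range in $X$. By approximation and linearity, we may thus assume that they take values in one eigenspace of $-\Delta$, with eigenvalue $\xi$. Lemma \ref{L3.2}(iii) then settles the term with $g$. It also shows that the contribution of $\chi_\omega f_\omega$ is
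\[
\chi_\omega(t)\sum_{\zeta\in\Z}c_\zeta^{-1}\,h\sum_{j=0}^n(\omega/\zeta)^je^{-jh\xi/c_\zeta}f_\omega(t-jh)+o(1).
\]
For $\zeta=\omega$, this is a Riemann sum of the Duhamel integral for $Z_\zeta$. For $\zeta\ne\omega$, the partial sums of $(\omega/\zeta)^j$ are bounded. Approximating $f_\omega$ uniformly by step functions and summing by parts, we see that these terms tend to zero.
\end{proof}

We are now able to state the amplitude equations. Fix $\lambda\in\R$, $t_0\in(T/2,b)$ and $p\in(0,t_0)$. Let $Y^0$ be the solution of
\begin{equation}\label{E3.4}
\partial_tY-\Delta Y+R(Y)+\lambda Y=0,\qquad Y(0)=\phi,
\end{equation}
and define
\begin{equation}\label{E3.5}
\psi=\Delta\phi-R(\phi)-\lambda\phi-\partial_ty_0(0)\in X .
\end{equation}
This is the jump of the time derivative at $t=0$ when $y_0$ is continued by $Y^0$. It will excite the oscillations.

For $U=(U_\zeta)_{\zeta\in\Z}$, we define polynomials $R_\omega(U)$ by collecting terms in
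\[
R\Big(\sum_{\zeta\in\Z}\chi_\zeta U_\zeta\Big)=\sum_\omega\chi_\omega R_\omega(U).
\]
We identify the sets $\Z$ for different $\mu$ through the labels in Lemma \ref{L3.2}(i). The multiplicative relations in $\Z$ do not depend on $\mu$, and hence neither do the polynomials $R_\zeta$, $\zeta\in\Z$.

Let $(K_\zeta)$, $(L_\zeta)$, $(G_\zeta)$ be symmetric families with $K_1=\lambda$ and $L_1=G_1=0$. The amplitude equations are
\begin{align}
\partial_tV_\zeta-\Delta V_\zeta+R'(Y^0)V_\zeta+K_\zeta V_\zeta&=L_\zeta V_\zeta(t-p),\label{E3.6}\\
\partial_tU_\zeta-\Delta U_\zeta+R_\zeta(U)+K_\zeta U_\zeta&=L_\zeta U_\zeta(t-p)+G_\zeta V_\zeta(t-t_0)\label{E3.7}
\end{align}
for $\zeta\in\Z$ and $0<t\le T$. For $t\le0$, we prescribe $U_1=y_0$, $V_1=\partial_ty_0$, and $U_\zeta=V_\zeta=0$ if $\zeta\ne1$. At $t=0$, each $U_\zeta$ is continuous and each $V_\zeta$ jumps by $\psi$. By uniqueness, $U_{\bar\zeta}=\bar U_\zeta$. On $[0,t_0]$, we have $U_1=Y^0$ and $U_\zeta=0$ for $\zeta\ne1$.

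\begin{theorem}\label{T3.5}
If \eqref{E3.6}--\eqref{E3.7} has a solution with $U_\zeta\in C([0,T];X)$ for all $\zeta\in\Z$, then
\[
D(U_1)\le\sum_{\zeta\ne1}\|U_\zeta\|_* .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: Choice of the feedback.} In \eqref{E3.6}--\eqref{E3.7}, replace $\partial_t$ by $c_\zeta\partial_t$ and the jump $\psi$ by $\psi/c_\zeta$. For $\Re c>0$, the operators $e^{t\Delta/c}$ are contractions and are strongly continuous in $(t,c)$. By Gronwall's inequality, the solution persists on $[0,T]$ and changes little in $C([0,T];X)$ if the $c_\zeta$ are close to $1$ and the coefficients are slightly perturbed. In view of Lemmas \ref{L3.2} and \ref{L3.3}, it suffices to prove the assertion for the modified system, with
\[
K_\zeta=K(\zeta),\qquad L_\zeta=L(\zeta),\qquad G_\zeta=G(\zeta).
\]
Here $K,L,G$ are fixed polynomials of the form \eqref{E3.3} with $K(1)=\lambda$ and $L(1)=G(1)=0$.

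We let $h\to0$ with $T\notin h\mathbb N$. The return times of a torus rotation to a neighborhood of the identity have bounded gaps. Hence there are integers $n_p,n_0$, depending on $h$, such that
\[
n_ph\to p,\qquad n_0h\to t_0,\qquad\zeta^{n_p}\to1,\qquad\zeta^{n_0}\to1\qquad(\zeta\in\Z).
\]
Let $z$ have the history $y_0$ and solve
\begin{equation}\label{E3.8}
\begin{gathered}
h^{-1}E(W)z-\Delta z+R(z)+K(W)z=W^{n_p}L(W)z+W^{n_0}G(W)v,\\
v=h^{-1}(1-W)z .
\end{gathered}
\end{equation}
The polynomials $E(w)$, $K(w)$, $w^{n_p}L(w)$ and $w^{n_0}(1-w)G(w)$ contain at most $3$, $5$, $6$ and $11$ positive powers of $w$, respectively. This makes $25$ in total. For small $h$, all these delays are less than $b$, and $\kappa_0=E(0)/h+K(0)$ exceeds $-C_R$. Thus \eqref{E3.8} has the form \eqref{E3.1}, and $z$ is approximable by Lemma \ref{L3.1}. It remains to show that
\begin{equation}\label{E3.9}
e:=z-\sum_\zeta\chi_\zeta U_\zeta=o(1)\quad\text{on }(0,T']
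\end{equation}
for $T'=T$.

\emph{Step 2: A sufficient condition.} We claim that \eqref{E3.9} holds for a given $T'\le T$ if $W^{n_0}G(W)v$ is uniformly bounded on $(0,T']$ and
\begin{equation}\label{E3.10}
\sup_{t\le T'}\Big[W^{n_0}G(W)v-\sum_\zeta\chi_\zeta G_\zeta V_\zeta(\cdot-t_0)\Big]_t\to0 .
\end{equation}
Put $B=1+\max_{[-b,T]}\sum_\zeta\|U_\zeta\|$, and suppose that $\|z\|\le B$ up to time $t-h$. By \eqref{E3.8}, $z(t)$ is a fixed point of
\[
y\mapsto(E(0)-h\Delta)^{-1}\big(y_1-hR(y)-hK(0)y\big),
\]
where $\|y_1\|$ is bounded independently of $h$ and $t$. For small $h$, this map is a contraction on a ball of fixed radius $B'\ge B$ in $X$. Since $z(t)$ is unique, $\|z(t)\|\le B'$.

We apply Lemma \ref{L3.4} with $z_0=\phi$ and $g=0$. For $\omega\notin\Z$ we take $f_\omega=-R_\omega(U)$, and for $\zeta\in\Z$ we take the source in \eqref{E3.7}, so that $Z_\zeta=U_\zeta$. The $U_\zeta$ are uniformly continuous on $[-b,T]$. Hence
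\begin{align*}
K(W)(\chi_\zeta U_\zeta)&=\chi_\zeta K_\zeta U_\zeta+o(1),\\
W^{n_p}L(W)(\chi_\zeta U_\zeta)&=\chi_\zeta L_\zeta U_\zeta(\cdot-p)+o(1).
\end{align*}
Moreover, $e=0$ for $t\le0$, and $R$ is Lipschitz on the ball of radius $B'$. We find $\|e(t)\|\le C[e]_t+o(1)$. The discrete Gronwall inequality gives $e(t)=o(1)$, and in particular $\|z(t)\|\le B$ for small $h$. The claim follows by induction over the time steps.

\emph{Step 3: The first half of the interval.} For $t\le T/2$ and small $h$, the term $W^{n_0}G(W)v$ involves only the history, because $t_0>T/2$. From (A3) and $G(1)=0$, we get
\begin{equation}\label{E3.11}
W^{n_0}G(W)v=o(1),\qquad h^{-1}(1-W)W^{n_0}G(W)v=o(1)\qquad\text{on }(-h,T/2].
\end{equation}
All products $G_\zeta V_\zeta(t-t_0)$ vanish for $t\le T/2$. So Step 2 applies and yields $z=Y^0+o(1)$ on $(0,T/2]$.

The left-hand side minus the right-hand side of the first equation in \eqref{E3.8} is zero for $t>0$. On $(-h,0]$, it equals $-\psi+o(1)$, because $h^{-1}E(W)y_0=\partial_ty_0+o(1)$, $K(1)=\lambda$ and $L(1)=0$. Applying $h^{-1}(1-W)$ and using \eqref{E3.11}, we obtain on $(0,T/2]$
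\begin{multline*}
h^{-1}E(W)v-\Delta v+\big(R'(Y^0)+o(1)\big)v+K(W)v\\
=W^{n_p}L(W)v+o(1)+h^{-1}(\psi+o(1))\one_{(0,h]} .
\end{multline*}
For $t\le0$, we have $v=\partial_ty_0+o(1)$. We apply Lemma \ref{L3.4} to this linear equation, with $z_0=\partial_ty_0(0)$, $g=\psi$ and $Z_\zeta=V_\zeta$. The shifted terms are treated as in Step 2. The jump of $V_\zeta$ at $0$ affects only time intervals of length $o(1)$, and so it contributes $o(1)$ to $[\,\cdot\,]_t$. Gronwall's inequality gives
\begin{equation}\label{E3.12}
v=\sum_\zeta\chi_\zeta V_\zeta+o(1)\quad\text{for }t\le T/2 .
\end{equation}

\emph{Step 4: The whole interval.} For $t\le T$ and small $h$, we have $t-n_0h<T/2$. Hence \eqref{E3.12} shows that $W^{n_0}G(W)v$ is bounded on $(0,T]$ and that \eqref{E3.10} holds with $T'=T$. Step 2 completes the proof.
\end{proof}

\section{Analysis of the amplitude equations}\label{S4}

Our aim is to make all $U_\zeta$ with $\zeta\ne1$ small in $\|\cdot\|_*$, while they exert a prescribed force on $U_1$. We write
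\[
Y=U_1,\qquad a=U_{-1},\qquad A_l=U_{\zeta_l},\qquad B_l=U_{-\zeta_l},
\]
and we set $S=\sum_l(|A_l|^2+|B_l|^2)$ and $P=\sum_l\Re(A_l\bar B_l)$. From $R(Y+w)=R(Y)+R'(Y)w+3(Y-y_*)w^2+w^3$ and Lemma \ref{L3.2}(i), we find
\begin{equation}\label{E4.1}
\begin{aligned}
R_1(U)&=R(Y)+3(Y-y_*)(a^2+2S)+12aP,\\
R_{-1}(U)&=R'(Y)a+a^3+6aS+12(Y-y_*)P,\\
R_{\zeta_l}(U)&=(R'(Y)+3a^2)A_l+6(Y-y_*)aB_l+C_l,\\
R_{-\zeta_l}(U)&=(R'(Y)+3a^2)B_l+6(Y-y_*)aA_l+C_l'.
\end{aligned}
\end{equation}
Here $C_l$ and $C_l'$ are cubic forms in the $A_j$, $B_j$ and their conjugates. The force will come from the term $12aP$.

Put $t_n=t_0+np$, and assume that $t_{n^*}<T<t_{n^*+1}$ for an integer $n^*\ge1$. A burst will start at each of the times $t_0,\dots,t_{n^*}$. Its shape is described by the functions $g_n(\tau,\xi)$ and $\sigma_n(\tau,\xi)$ that solve, for $\tau\ge0$ and a parameter $\xi$,
\begin{equation}\label{E4.2}
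g_n'+g_n+\xi g_n^3=g_{n-1}+\frac{\tau^n}{n!}e^{-\tau},\qquad
\sigma_n'+3\xi g_n^2\sigma_n=\sigma_{n-1}+\frac{\tau^n}{n!},
\end{equation}
with $g_n(0)=\sigma_n(0)=0$ and $g_{-1}=\sigma_{-1}=0$.

For $0\le\xi\le1$, comparison gives $0\le g_n(\tau,\xi)\le g_n(\tau,0)$. Differentiating \eqref{E4.2} with respect to $\xi$, we see by induction that each $\partial_\xi^jg_n$ is bounded by $e^{-\tau}$ times a polynomial in $\tau$, and each $\partial_\xi^j\sigma_n$ by a polynomial in $\tau$. For $k\ge1$, the functions
\begin{gather*}
\Lambda_n(\tau,\xi)=\exp\Big(3\xi\int_0^\tau g_n^2\Big),\qquad H_n=g_n\sigma_n^2\Lambda_n,\\
I_n(k,\xi)=\int_0^\infty e^{-2k\tau}H_n(\tau,\xi)\,d\tau
\end{gather*}
are therefore smooth in $\xi\in[0,1]$, and so is $\Lambda_n(\infty,\xi)$.

\begin{lemma}\label{L4.1}
The functions
\[
\Phi_{n,j}(\alpha,k)=\frac1{j!}\,\Im(\alpha^n)\,\partial_\xi^jI_n(k,0),\qquad n\ge1,\quad j\ge0,
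\]
are linearly independent on $\mathbb C\times[1,\infty)$.
\end{lemma}

\begin{proof}
The functions $\Im(\alpha^n)$, $n\ge1$, are linearly independent, and the Laplace transform is injective. It suffices to show that, for $n\ge1$, the function $\partial_\xi^jH_n(\cdot,0)$ vanishes at $\tau=0$ of order exactly $3(n+1+j)$.

Put $\hat g_n(t)=\epsilon^{-n-1}g_n(\epsilon t,-\epsilon^{-3}\omega)$, and define $\hat\sigma_n$ in the same way. Then
\[
\hat g_n'+\epsilon\hat g_n=\omega\epsilon^{2n}\hat g_n^3+\hat g_{n-1}+\frac{t^n}{n!}e^{-\epsilon t},\qquad
\hat\sigma_n'=3\omega\epsilon^{2n}\hat g_n^2\hat\sigma_n+\hat\sigma_{n-1}+\frac{t^n}{n!} .
\]
On $[0,1]$, the solutions are analytic in $(\epsilon,\omega)$ near the origin. For $\epsilon=0$, we have $\hat g_0'=1+\omega\hat g_0^3$ and $\hat\sigma_0'=1+3\omega\hat g_0^2\hat\sigma_0$, and the functions with $n\ge1$ are obtained by integration. By induction, all Taylor coefficients in $\omega$ of $\hat g_n(t)$ and $\hat\sigma_n(t)$ are then positive for $t>0$. Finally,
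\[
\epsilon^{-3(n+1)}H_n(\epsilon,-\epsilon^{-3}\omega)=\hat g_n(1)\,\hat\sigma_n(1)^2\exp\Big(-3\omega\epsilon^{2n}\int_0^1\hat g_n^2\Big),
\]
and the exponential equals $1$ at $\epsilon=0$ because $n\ge1$. Differentiating $j$ times at $\omega=0$, we conclude that $(-1)^j\epsilon^{-3(n+1+j)}\partial_\xi^jH_n(\epsilon,0)$ has a positive limit as $\epsilon\to0$.
\end{proof}

Now fix $\theta>0$ with $\theta\|\psi\|_\infty\le1$, and fix numbers $\alpha_l\in\mathbb C$, $k_l\ge1$, $\beta_l\in\R$ for $1\le l\le N$. For a small $\eta>0$, we choose
\begin{equation}\label{E4.3}
\begin{array}{c|ccc}
\zeta&K_\zeta&L_\zeta&G_\zeta\\ \hline
-1&\eta^{-1}&\eta^{-1}&\theta\eta^{-3/2}\\
\zeta_l&k_l\eta^{-1}&\alpha_l\eta^{-1}&i\beta_l\eta^{-5/4}\\
-\zeta_l&k_l\eta^{-1}&\eta^{-1}&\eta^{-5/4}
\end{array}
\end{equation}
and extend these values symmetrically. Let $Y^\theta$ start from $\phi$, solve the equation in \eqref{E3.4} between the times $t_n$, and jump at $t_0,\dots,t_{n^*}$ according to
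\begin{equation}\label{E4.4}
Y^\theta(t_n+)=y_*+\frac{Y^\theta(t_n-)-y_*+12\theta\psi^3\sum_l\beta_l\Im(\alpha_l^n)\,I_n(k_l,\theta^2\psi^2)}{\Lambda_n(\infty,\theta^2\psi^2)} .
\end{equation}

\begin{lemma}\label{L4.2}
For small $\eta$, the system \eqref{E3.6}--\eqref{E3.7} with the coefficients \eqref{E4.3} has a solution on $[0,T]$. As $\eta\to0$,
\[
\|Y-Y^\theta\|_*\to0,\qquad\|A_l\|_*+\|B_l\|_*\to0,\qquad\limsup\|a\|_*\le C_*\theta,
\]
where $C_*$ depends only on $\|\psi\|_\infty$ and $n^*$.
\end{lemma}

\begin{proof}
Up to time $t_0$, we have $Y=Y^0=Y^\theta$ and $a=A_l=B_l=0$. On the interval $[t_n,\min\{t_{n+1},T\}]$, we substitute $t=t_n+\eta\tau$ and write $\tilde Y_n(\tau)=Y(t)$. Let $\w_n(\tau)$ be the vector with the components
\[
\tilde a=\eta^{1/2}a(t),\qquad\tilde A_l=\eta^{1/4}A_l(t),\qquad\tilde B_l=\eta^{1/4}B_l(t),\qquad V_\zeta(t-t_0),
\]
where $\zeta$ runs through $-1$ and the $\pm\zeta_l$. Put $\w_{-1}=0$. By \eqref{E4.1} and \eqref{E4.3}, the system becomes
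\begin{align}
\w_n'-\eta\Delta\w_n+\mathbf K\w_n&=\mathbf L\w_{n-1}-\mathbf C(\w_n)+\eta^{1/2}\mathbf r,\label{E4.5}\\
\tilde Y_n'+\eta\big(-\Delta\tilde Y_n+R(\tilde Y_n)+\lambda\tilde Y_n\big)&=-3(\tilde Y_n-y_*)\tilde a^2-12\tilde a\tilde P+\eta^{1/2}r,\label{E4.6}
\end{align}
where $\tilde P=\sum_l\Re(\tilde A_l\overline{\tilde B_l})$. The constant matrices $\mathbf K$ and $\mathbf L$ do not depend on $\eta$. The matrix $\mathbf K$ is triangular, with diagonal entries $1$ and $k_l$. The nonzero components of $\mathbf C$ are $\tilde a^3$, $3\tilde a^2\tilde A_l$ and $3\tilde a^2\tilde B_l$. The remainders $\mathbf r$ and $r$ are polynomials in $\tilde Y_n$, $\w_n$, $\bar\w_n$ that vanish for $\w_n=0$. Their coefficients are bounded in $X$, uniformly in $\tau$ and $\eta\le1$.

For $\eta=0$, the system can be solved by means of \eqref{E4.2}. The initial values of $\w_n$ are taken to be zero, except that $V_\zeta=\psi$ for $n=0$. The component $V_\zeta$ is $(\eta L_\zeta)^n\psi\,e^{-\eta K_\zeta\tau}\tau^n/n!$, where the products $\eta L_\zeta$ and $\eta K_\zeta$ are the constants given by \eqref{E4.3}. With $\xi=\theta^2\psi^2$, the other components are
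\[
\tilde a=\theta\psi g_n,\qquad\tilde A_l=i\beta_l\alpha_l^n\psi e^{-k_l\tau}\sigma_n,\qquad\tilde B_l=\psi e^{-k_l\tau}\sigma_n .
\]
Equation \eqref{E4.6} turns into
\[
\big(\Lambda_n(\tilde Y_n-y_*)\big)'=12\theta\psi^3H_n\sum_l\beta_l\Im(\alpha_l^n)e^{-2k_l\tau}.
\]
We take $\tilde Y_n(0)=Y^\theta(t_n-)$. By \eqref{E4.4} and the bounds on the derivatives of $g_n$ and $\sigma_n$, this limit solution satisfies
\begin{equation}\label{E4.7}
\|\w_n(\tau)\|+\|\tilde Y_n(\tau)-Y^\theta(t_n+)\|\le C_0e^{-\tau/2}.
\end{equation}

We prove the following assertions by induction on $n$.
\begin{itemize}
\item[(a)] As $\eta\to0$, $(\w_n,\tilde Y_n)$ tends to the limit solution, uniformly on bounded $\tau$-intervals.
\item[(b)] The solution exists on the whole interval, with $\|\w_n(\tau)\|\le Ce^{-\tau/2}$ and $\|\tilde Y_n(\tau)\|\le C$ uniformly in small $\eta$.
\item[(c)] $Y(t)\to Y^\theta(t-)$ in $X$ for $t_n<t\le\min\{t_{n+1},T\}$.
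\end{itemize}
The initial values at $\tau=0$ are exact for $n=0$. For $n\ge1$, they converge by (b) and (c) for $n-1$. Since $e^{\eta\tau\Delta}\to I$ strongly, Duhamel's formula and Gronwall's inequality give (a). In particular, for any fixed $\tau_1$ and small $\eta$, the bound \eqref{E4.7} holds on $[0,\tau_1]$ with the constant $2C_0$.

Let $\delta>0$ be small and $\tau_1$ large. Consider times $\tau\ge\tau_1$, as long as
\begin{equation}\label{E4.8}
\|\w_n\|\le\delta\quad\text{and}\quad\|Y-Y^\theta\|\le1 .
\end{equation}
The last two terms of \eqref{E4.5} are then bounded by $C(\delta^2+\eta^{1/2})\|\w_n\|$. We also have $\|e^{\tau(\eta\Delta-\mathbf K)}\|\le Ce^{-3\tau/4}$ and $\|\w_{n-1}(\tau)\|\le Ce^{-\tau/2}$. By Duhamel's formula, the supremum $\Theta$ of $e^{\tau/2}\|\w_n(\tau)\|$ over these times satisfies
\[
\Theta\le C+C(\delta^2+\eta^{1/2})\Theta,
\]
with $C$ independent of $\tau_1$, $\delta$ and $\eta$. We fix $\delta$ so small that $\Theta\le2C$ for all small $\eta$.

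The integral over $\tau\ge\tau_1$ of the norm of the right-hand side of \eqref{E4.6} is now at most $Ce^{-\tau_1/2}$. Gronwall's inequality in the original time variable gives
\[
\|Y(t)-Y^\theta(t)\|\le Ce^{-\tau_1/2}+o(1)\qquad(t\ge t_n+\eta\tau_1,\ \eta\to0).
\]
If $\tau_1$ is large and $\eta$ is small, both inequalities in \eqref{E4.8} remain strict. They therefore hold on the whole interval, which proves (b). Since $\tau_1$ can be taken arbitrarily large, (c) follows.

By dominated convergence, $\|Y-Y^\theta\|_*\to0$. By (b), the integrals of $\|A_l\|_\infty^2$ and $\|B_l\|_\infty^2$ are $O(\eta^{1/2})$. The values of $a$, $A_l$, $B_l$ at $T$ tend to zero because $T>t_{n^*}$. Finally, (a) and (b) give
\[
\int_{T/2}^T\|a\|_\infty^2\,dt\to\sum_{n=0}^{n^*}\int_0^\infty\|\theta\psi g_n(\tau,\theta^2\psi^2)\|_\infty^2\,d\tau
\le\theta^2\|\psi\|_\infty^2\sum_{n=0}^{n^*}\int_0^\infty g_n(\tau,0)^2\,d\tau .\qedhere
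\]
\end{proof}

It is essential that $C_*$ does not depend on the $\beta_l$. By the next result, the feedback can imitate any distributed control that is a continuous function of $\psi(x)$ and $t$.

\begin{theorem}\label{T4.3}
Let $\lambda\in\R$ and $t_0\in(T/2,b)$. Assume that the function $\psi$ in \eqref{E3.5} has no zero in $\bar\Omega$. Then, for every $f\in C(\R\times[t_0,T])$, the solution of
\begin{equation}\label{E4.9}
\partial_tY-\Delta Y+R(Y)+\lambda Y=\one_{t>t_0}\,f(\psi(x),t),\qquad Y(0)=\phi,
\end{equation}
is approximable.
\end{theorem}

\begin{proof}
The range of $\psi$ is a compact interval that does not contain $0$. By the Weierstrass theorem, $\psi^{-3}f(\psi,t)$ is a uniform limit of polynomials in $\psi^2$ and $t$. In view of \eqref{E2.1}, we may assume that
\[
f(\psi,t)=\sum_{j=0}^{j^*}f_j(t)\psi^{2j+3}
\]
with polynomials $f_j$. For small $p$ with $T-t_0\notin p\mathbb N$, let $\bar Y$ solve \eqref{E3.4} with the jumps $pf(\psi,t_n)$ at $t_1,\dots,t_{n^*}$. In Duhamel's formula, the jumps contribute
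\[
p\sum_{n\ge1,\ t_n<t}e^{(t-t_n)\Delta}f(\psi,t_n).
\]
As $p\to0$, these Riemann sums converge in $X$, uniformly in $t$, to the contribution of the source in \eqref{E4.9}. By Gronwall's inequality, $\bar Y$ tends uniformly to the solution of \eqref{E4.9}. It therefore suffices to prove $D(\bar Y)=0$ for fixed $p$.

By Lemma \ref{L4.1}, there are points $(\alpha_l,k_l)$, $1\le l\le N$, such that the vectors
\[
\big(\Phi_{n,j}(\alpha_l,k_l)\big)_{1\le n\le n^*,\ 0\le j\le j^*}
\]
span $\R^{n^*(j^*+1)}$. Adding points if necessary, we may assume that $2N+1$ is prime. For small $\theta$, the linear system
\[
12\,\theta^{2j+1}\sum_{l=1}^N\beta_l\,\Phi_{n,j}(\alpha_l,k_l)=pf_j(t_n),\qquad1\le n\le n^*,\quad0\le j\le j^*,
\]
has a real solution with $\beta_l=O(\theta^{-2j^*-1})$. Taylor's formula in $\xi$, with a remainder of order $\theta^{2j^*+2}$, gives
\[
12\theta\psi^3\sum_l\beta_l\Im(\alpha_l^n)\,I_n(k_l,\theta^2\psi^2)=pf(\psi,t_n)+O(\theta^2),\qquad1\le n\le n^*,
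\]
uniformly on $\bar\Omega$. For $n=0$, the left-hand side is zero. Moreover, $\Lambda_n(\infty,\theta^2\psi^2)=1+O(\theta^2)$. Hence \eqref{E4.4} and \eqref{E2.1} imply $\|Y^\theta-\bar Y\|_*\to0$ as $\theta\to0$. On the other hand, Theorem \ref{T3.5} and Lemma \ref{L4.2} yield $D(Y^\theta)\le C_*\theta$. Thus $D(\bar Y)=0$.
\end{proof}

\section{Analysis of the optimization problem}\label{S5}

We can now prove the main theorem.

\begin{theorem}\label{T5.1}
Assume {\rm(A1)--(A3)} and $b>T/2$, and suppose that $\phi=y_0(\cdot,0)$ has no zero in $\bar\Omega$. Let $y_Q(x,t)=F(\phi(x),t)$ with a continuous function $F$. Then, for every $\varepsilon>0$, there are $27$ delays $s_i\in[0,b]$ and $27$ weights $\kappa_i\in\R$ such that
\begin{equation}\label{E5.1}
\int_{T/2}^T\|y_u(t)-y_Q(t)\|_\infty^2\,dt+\|y_u(T)-y_Q(T)\|_\infty^2<\varepsilon .
\end{equation}
If, in addition, $d=1$ and $\phi$ is strictly monotone, then this holds for every $y_Q\in C(\bar Q_*)$.
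\end{theorem}

\begin{proof}
We may assume that $F$ is a polynomial. Then $y_Q$ satisfies the Neumann condition, and $\partial_ty_Q-\Delta y_Q+R(y_Q)$ is bounded. By \eqref{E3.5}, we have $-\psi/\lambda=\phi+O(1/\lambda)$ uniformly as $\lambda\to\infty$. In particular, $\psi$ has no zero for large $\lambda$.

Let $Y$ solve \eqref{E4.9} with
\[
f(\psi,t)=\lambda F(-\psi/\lambda,t)=\lambda y_Q+O(1).
\]
By Theorem \ref{T4.3}, $Y$ is approximable. With $\gamma=\lambda+C_R$, the estimate \eqref{E2.1} gives
\begin{align*}
\|Y(t)\|_\infty&\le\|\phi\|_\infty+|R(0)|/\gamma&&(0\le t\le t_0),\\
\|Y(t)-y_Q(t)\|_\infty&\le Ce^{-\gamma(t-t_0)}+C/\gamma&&(t_0\le t\le T),
\end{align*}
where $C$ is independent of $t_0$ and of large $\lambda$. Hence $\|Y-y_Q\|_*\to0$ as $\lambda\to\infty$ and $t_0\downarrow T/2$.

If $\phi$ is strictly monotone on an interval, it has a continuous inverse. Every continuous target then has the form $F(\phi(x),t)$.
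\end{proof}

For $d\ge2$, a continuous function $\phi$ cannot be injective, so Theorem \ref{T5.1} covers only some of the targets. For generic histories, this restriction disappears.

\begin{theorem}\label{T5.2}
Assume {\rm(A1)}, {\rm(A2)} and $b>T/2$. There is a dense $G_\delta$ subset of $C(\bar Q^-)$ with the following property: for each history $y_0$ in this set, each $y_Q\in C(\bar Q_*)$ and each $\varepsilon>0$, some $u\in\U_{27}$ satisfies \eqref{E5.1}.
\end{theorem}

\begin{proof}
Fix $y_Q\in C^1([T/2,T];X_1)$ and $\varepsilon>0$. Let $O$ be the set of histories for which \eqref{E5.1} holds with some $u\in\U_{27}$. By \eqref{E2.1} and Gronwall's inequality, $y_u$ depends continuously on $y_0$ in the maximum norm, so $O$ is open. Countably many such targets are dense in $C(\bar Q_*)$. By Baire's theorem, it suffices to show that $O$ is dense.

The histories satisfying (A3) are dense in $C(\bar Q^-)$; let $y_0$ be one of them. Take $\lambda=0$ and $t_0$ close to $T/2$. Let $\vartheta(t)$ be smooth, equal to $0$ for $t\le t_0$, and rising quickly to $1$. We can arrange that $Z=(1-\vartheta)Y^0+\vartheta y_Q$ satisfies $\|Z-y_Q\|_*^2<\varepsilon$. The function $f^*=\partial_tZ-\Delta Z+R(Z)$ is continuous on $\bar Q$ and vanishes for $t\le t_0$.

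Choose disjoint small closed cubes $\Omega_1,\dots,\Omega_n\subset\Omega$ that cover $\Omega$ up to a set of small measure, and choose points $x_i\in\Omega_i$. Let $\tilde\psi\ge1$ be continuous on $\bar\Omega$, with $\tilde\psi=i$ on $\Omega_i$. Put $f(i,t)=f^*(x_i,t)$, and extend $f$ in its first variable linearly between the integers and constantly outside $[1,n]$. In this way, $f(\tilde\psi,t)$ can be made arbitrarily close to $f^*$ in $L^3(Q)$.

Since $X_1$ is dense in $C(\bar\Omega)$, we can choose $v\in X_1$ such that $\psi=\Delta\phi-R(\phi)-v$ is arbitrarily close to $\tilde\psi$. Then $\psi>0$, and $f(\psi,t)$ is still close to $f^*$ in $L^3(Q)$. By comparison and the bound $\|e^{t\Delta}\|_{L^3\to L^\infty}\le Ct^{-d/6}$, the solution of \eqref{E4.9} depends Lipschitz continuously on its source, from $L^3(Q)$ to $C(\bar Q)$. So we can achieve that the solution $Y$ with the source $f(\psi,t)$ satisfies $\|Y-y_Q\|_*^2<\varepsilon$.

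Finally, consider the histories
\[
y_0^\delta(t)=y_0(t)+te^{t/\delta}\big(v-\partial_ty_0(0)\big),\qquad-b\le t\le0 .
\]
They satisfy (A3) and tend to $y_0$ uniformly as $\delta\downarrow0$. Each has the value $\phi$ at $t=0$, and its function \eqref{E3.5} is the $\psi$ just chosen. By Theorem \ref{T4.3}, $y_0^\delta\in O$.
\end{proof}

For the tracking functional on $Q$, \cite[Th.~2.4]{CMT} gives the existence of a solution if $\nu>0$ or the weights are bounded. Its proof rests on the continuity of $u\mapsto y_u$ and applies to (P) without change. If neither condition holds, the situation is different.

\begin{corollary}\label{C5.3}
Let $m\ge27$. Assume either the hypotheses of the last assertion of Theorem \ref{T5.1}, or that $y_0$ belongs to the set of Theorem \ref{T5.2}. Then the following holds.
\begin{itemize}
\item[(i)] For every $y_Q\in L^2(Q_*)$, the optimal value of {\rm(P)} is zero if $\nu=0$, and it tends to zero as $\nu\downarrow0$.
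\item[(ii)] For $\nu=0$, the targets for which {\rm(P)} has a solution form a dense but meagre subset of $L^2(Q_*)$.
\end{itemize}
\end{corollary}

\begin{proof}
Continuous functions are dense in $L^2(Q_*)$, and additional weights can be set to zero. Hence the states are dense in $L^2(Q_*)$, which implies (i). For $\nu=0$, a solution exists exactly if $y_Q=y_u$ for some $u$. Since $u\mapsto y_u$ is continuous, the set of states is a countable union of compact sets. Compact subsets of $L^2(Q_*)$ are nowhere dense.
\end{proof}

Next, we show by a standard entropy argument that large weights cannot be avoided.

\begin{theorem}\label{T5.4}
Under {\rm(A1)--(A3)}, there are $c,\varepsilon_0>0$, independent of $m$ and $r$, with the following property. Let $0<\varepsilon<\varepsilon_0$. Suppose that every $y_Q$ with $|y_Q|\le1$ and Lipschitz constant at most $1$ lies within $L^2(Q_*)$-distance $\varepsilon$ of a state $y_u$ with $u\in\U_m$ and $\sum_i|\kappa_i|\le r$. Then
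\[
m\,\big(r+\log(1/\varepsilon)\big)\ge c\,\varepsilon^{-(d+1)} .
\]
\end{theorem}

\begin{proof}
We test \eqref{E1.1} with $y_u$ and with $\partial_ty_u$, and we use that $R'$ and the primitive of $R$ are bounded from below. This gives $\|y_u\|_{H^1(-b,T;L^2(\Omega))}\le e^{C(1+r)}$. Subtracting the equations for two such controls and testing with the difference of the states, we obtain
\[
\|y_u-y_{u'}\|_{L^2(Q)}\le e^{C(1+r)}\Big(\sum_i|\kappa_i-\kappa_i'|+\max_i|s_i-s_i'|\Big).
\]
The states in question are therefore covered by $(e^{C(1+r)}/\varepsilon)^{2m}$ balls of radius $\varepsilon$.

On the other hand, fix a large constant $C_1$ and place $n\ge c(C_1\varepsilon)^{-(d+1)}$ disjoint balls of radius $C_1\varepsilon$ in $Q_*$. On each ball, take the cone function of slope $1$ with a sign $\pm$. By the Gilbert--Varshamov bound, there are $e^{cn}$ sign vectors that differ pairwise in at least $n/4$ places. If $C_1$ is large, the corresponding targets have mutual distances greater than $4\varepsilon$. Their approximating states must lie in different balls of the cover. Comparing the two counts proves the assertion.
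\end{proof}

\section{Examples}\label{S6}

We apply the results to the data used in \cite{CMT}, where $R(y)=y(y-0.25)(y-1)$ and $b=T=80$.

\begin{example}
Let $y_0\equiv1$. The states do not depend on $x$, and Theorem \ref{T5.1} covers all continuous targets that depend only on $t$. Hence the solutions of the ordinary delay equation
\[
y'(t)+R(y(t))=\sum_{i=1}^{27}\kappa_i\,y(t-s_i),\qquad y(t)=1\quad(t\le0),
\]
are dense in $L^2(T/2,T)$.
\end{example}

\begin{example}
Let $\Omega=(-20,20)$. The history in \cite{CMT} is the front $\frac12[1-\tanh((x-vt)/2)]$ with $v=0.25\sqrt2$. It is positive and strictly decreasing in $x$, but it violates the Neumann condition contained in (A3). We therefore replace $x$ by $\varsigma(x)$, where $\varsigma$ is a smooth increasing bijection of $[-20,20]$ with $\varsigma'(\pm20)=0$. This modification can be made arbitrarily small in the maximum norm.

Theorem \ref{T5.1} applies to the modified front. With $27$ delays and unconstrained weights, the infimum of \eqref{E1.2} is zero for the target $3\sin(t-\cos(\pi(x+20)/20))$ of \cite{CMT}, and for every other target. No time shift of the target is needed.
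\end{example}

\begin{example}
Some condition on the history is necessary. If $\Omega=(-20,20)$ and $y_0$ is even in $x$, then all states are even by uniqueness. No number of delays can approximate a target that is not even.
\end{example}

\begin{remark}
The theorems describe what the feedback can do in principle. The proof gives no upper bound on the weights, so it says nothing about constraints such as $|\kappa_i|\le1000$ in the computations of \cite{CMT}. We do not claim robustness under errors in $u$, or stability of the pattern for $t>T$. The number $27$ was not optimized, and we do not know the smallest sufficient number. The window $(T/2,T)$ enters in Step 4 of the proof of Theorem \ref{T3.5}, where the amplified signal must not return a second time. Whether a fixed number of delays also suffices on the whole interval $(0,T)$ is left open.
\end{remark}

\end{document}
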